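\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Per}{\operatorname{Per}_\tau}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\avv}[1]{\langle\!\langle #1\rangle\!\rangle}

\title{Categories and foams in the optimal packing\\ of attractor states at coarse resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If an environment looks the same from every state, should its best neural representation do so too? We study this question for Vastola's optimal packing problem, with a symmetric finite-range random walk on a large ring or torus, any fixed finite encoding bias, and no limit on the number of neurons. Suppose the activity budget diverges but only resolves groups of $N\to\infty$ states. We find the optimal cost asymptotically and prove that every optimal packing breaks translation symmetry: almost all states fall into well-separated categories of about $N$ states. If $N$ is subpolynomial in the number of states, the categories asymptotically solve Kelvin's least-area partition problem for an explicit surface tension. On a ring they are then essentially equal arcs, and on a two-dimensional torus with nearly isotropic steps most are nearly regular hexagons. For the original penalized objective these conclusions hold just below a critical penalty, provided the steps are sufficiently spread out given the bias. In the same penalty regime, a nearest-neighbor cycle of large prime length with bias at most $1/2$ has no symmetric optimum.
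\end{abstract}

\section{Introduction}

Heading and position vary continuously, and a circuit that tracks them has two broad options. It can spread its attractor states evenly along a ring or torus, or it can gather them into discrete groups. Discrete attractors can protect memories against noise \cite{KED}, and there is evidence for them in working memory for color \cite{Pan}. Which option is best when the environment itself has no groups?

Vastola \cite{Vas} formulated an `optimal packing' problem in which this question is precise. Attractor states are arranged so that noisy encoding, internal dynamics and decoding together reproduce the transitions of a Markov chain at low activity. He observed that the objective inherits the symmetries of the chain, and studied arrangements that share them. He left open whether these are global optima, whether optima are unique, and what happens for long cycles and tori. In several other models, symmetric statistics have since been proved to give symmetric representations \cite{Kar,Du,Sto}.

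In this paper we solve the packing problem asymptotically for rings and tori at coarse resolution, over all arrangements, and find that symmetry is lost. The optimal representation divides the environment into categories of equal size. Their shapes minimize interface area, like the cells of a foam.

The closest earlier results that we know are of three kinds. Davis and Sethuraman \cite{DS} derive a form of Kelvin's problem from modularity clustering, where the unknown is already a partition. Hexagonal patterns arise in neural models that assume a lattice code \cite{MSH} or a clustering rule \cite{ML}. Haridas and Murray \cite{HM} study critical points of t-SNE that keep only a discrete part of a continuous symmetry. Here the unknown is an arbitrary set of vectors, and we prove that global optimality produces both the partition and its geometry.

\section{Mathematical formulation of the packing problem}

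We use the model of \cite{Vas}, in coordinates that make the noise isotropic.

\medskip\noindent\textbf{Environment dynamics.} The states form the torus $\mathcal X=(\Z/n\Z)^d$, with $M=n^d$. A transition goes from a uniform state $x$ to $y=x+\xi$. The step $\xi$ has a fixed law $p$, symmetric under $\xi\mapsto-\xi$, whose support is finite, omits $0$ and generates $\Z^d$. Its largest and smallest positive values are $p_{\max}$ and $p_{\min}$. We write $\E$ for the average over transitions or steps, $\av\cdot$ for the average over states, and $\avv\cdot$ for the average over all ordered pairs of states.

\medskip\noindent\textbf{Encoding, internal dynamics and decoding.} A \emph{packing} assigns to each state a vector $r_x\in\mathbb R^D$, where $D\ge M$. Fix a bias $0\le b<\infty$ and let $B=e^b$. Put
\[
K_{xa}=e^{-|r_x-r_a|^2/2},\qquad A_{xa}=K_{xa}+(B-1)\mathbf 1_{x=a},\qquad Z_x=\sum_{a\ne x}K_{xa},\qquad W_x=B+Z_x .
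\]
The encoder, internal dynamics and decoder are
\[
p_e(a|x)=\frac{A_{xa}}{W_x},\qquad q(a'|a)=\frac{K_{aa'}\mathbf 1_{a\ne a'}}{Z_a},\qquad p_d(y|a)=\frac{p_e(a|y)}{u_a},\quad\text{where } u_a=\sum_x p_e(a|x).
\]
Their composition is $p_{int}(y|x)=\sum_{a,a'}p_e(a|x)\,q(a'|a)\,p_d(y|a')$.

\medskip\noindent\textbf{Cost function.} The objective of \cite{Vas} is
\[
J=H+\frac\alpha2\av{|r|^2},\qquad H=-\E\log p_{int}(y|x).
\]
We first minimize $H$ over \emph{admissible} packings, those that meet an activity budget $\av{|r|^2}\le R$. Every minimizer of $J$ solves this problem for its own value of $R$. It is convenient to define
\begin{equation}\label{eq:N}
N=2Me^{-R},\qquad L=N^{1/d},\qquad \cE=H-\log\frac{27N}{8}.
\end{equation}
A packing is \emph{symmetric} if $|r_x-r_y|$ depends only on $x-y$.

\section{Initial observations: convexity and categories}

\noindent\textbf{Perfect encoding preserves symmetry.} If $b=\infty$ then $p_{int}=q$, and $H=\frac12\E|r_x-r_y|^2+\av{\log Z}$ is the loss of stochastic neighbor embedding \cite{HR}. It is convex in the Gram matrix of the packing. Averaging that matrix over translations gives a symmetric packing that is at least as good. Any advantage of asymmetry must therefore come from encoding and decoding noise.

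\medskip\noindent\textbf{Why noise favors categories.} The following calculation is only motivation. Gather the states into groups of size $k$, and give the groups orthogonal vectors of squared length $R$. Each state sees weight $k$ in its own group and weight about $Me^{-R}=N/2$ elsewhere. To reproduce a transition inside a group, all three stages must stay in that group, so
\[
p_{int}\approx\frac1k\Big(\frac{k}{k+N/2}\Big)^3 .
\]
The maximum is $8/(27N)$, at $k=N$, which explains \eqref{eq:N}. A symmetric packing replaces the groups by a similarity profile that is convolved with itself three times. Such a profile spreads unless it resembles the indicator of a subgroup, a phenomenon familiar from Young's inequality \cite{Fou}. No proper subgroup contains all the steps of the walk.

\section{Results: optimal packing for cyclic and toroidal topologies}

All limits are along sequences with $M\to\infty$ and with $d$, $p$ and $b$ fixed.

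\subsection{Optimal packings are categorical}

Call a sequence of packings \emph{categorical} if there are disjoint sets $V\subset\mathcal X$, the \emph{categories}, with the following properties, uniformly in $V$. Each has $(1+o(1))N$ states. The vectors of one category are within $o(1)$ of each other, and the distance between vectors of different categories tends to infinity. A transition begins and ends in the same category with probability $1-o(1)$.

\begin{theorem}\label{thm:cat}
Suppose $R\to\infty$ and $N\to\infty$. The minimum of $H$ over admissible packings is $\log(27N/8)+o(1)$, and every sequence of admissible packings that attains this value up to $o(1)$ is categorical. There is $c>0$ such that, for large $M$, every symmetric admissible packing has $H\ge\log(27N/8)+c$.
\end{theorem}

The hypothesis excludes only budgets within a bounded distance of $0$, and budgets above $\log M-O(1)$. The proof bounds $\cE$ below by a sum of nonnegative defects (Appendix \ref{app:lower}), extracts categories when the defects are small (Appendix \ref{app:cat}), and gives a matching construction (Appendix \ref{app:upper}).

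\subsection{The categories form an optimal foam}

Let $\xi,\xi'$ be independent steps. Define a norm and the associated perimeter by
\[
\tau(\nu)=\tfrac12\,\E\,|(\xi+\xi')\cdot\nu|,\qquad \Per(F)=\int_{\partial F}\tau(\text{unit normal}).
\]
A \emph{foam} is a partition of a cube of integer volume $k$ into polyhedral sets $F_1,\dots,F_k$ of unit volume, not necessarily connected. Its \emph{area density} is $\frac1{2k}\sum_i\Per(F_i)$. Let $\kappa>0$ be the infimum of this density over all foams. This is the value of Kelvin's problem for the surface tension $\tau$. We identify a state $x$ with the cube $x+[0,1)^d$.

\begin{theorem}\label{thm:foam}
Suppose $N\to\infty$ and $N=M^{o(1)}$. Over admissible packings,
\[
\min H=\log\frac{27N}{8}+(\kappa+o(1))\frac{\log L}{L}.
\]
Every sequence of minimizers has categories $V$ for which $[0,n]^d$ can be partitioned into polyhedral sets $F_V$ and a remainder $F_0$ with
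\[
|F_0|+\sum_V|F_V\triangle V|=o(M),\qquad \frac12\Big(\Per(F_0)+\sum_V\Per(F_V)\Big)=(\kappa+o(1))\frac ML .
\]
\end{theorem}

The logarithm appears because adjacent categories must be about $\sqrt{2\log L}$ apart, or too much probability leaks between them. Two steps appear in $\tau$ because a boundary state pays when two of its transitions are routed through different categories. See Appendices \ref{app:tension} and \ref{app:foam}.

\begin{corollary}\label{cor:hex}
Consider minimizers under the hypotheses of Theorem \ref{thm:foam}.
\begin{enumerate}
\item[(a)] If $d=1$, all but $o(M)$ states lie in categories that differ from an arc by $o(N)$ states. Here $\kappa=\frac12\E|\xi+\xi'|$, which is $1/2$ for the nearest-neighbor cycle.
\item[(b)] Let $d=2$. For each $\eta>0$ there is $\eta'>0$ with the following property. If $\max\tau\le(1+\eta')\min\tau$ on the unit circle, then for large $M$ all but $\eta M$ states lie in categories whose symmetric difference with some regular hexagon of area $N$ has area at most $\eta N$.
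\end{enumerate}
\end{corollary}

For example, (b) applies when $\xi$ is uniform on the nonzero lattice points of a large disc.

\subsection{Optimal packing with an activity penalty}

Theorem \ref{thm:cat} says that the optimal $H+R$ is close to $\log M+\log(27/4)$ over a wide range of budgets. This singles out the penalty $\alpha=2$. Write $\alpha=2(1-\delta)$, and let $\delta\downarrow0$ as $M\to\infty$. The collapsed packing $r\equiv0$ has $J=\log M+o(1)$.

\begin{theorem}\label{thm:pen}
For each $b$ there is $p_*(b)>0$ such that the following hold if $p_{\max}\le p_*(b)$.
\begin{enumerate}
\item[(a)] If $\limsup\delta\log M\le\log(27/4)$, then $\min J=\log M+o(1)$.
\item[(b)] If $\liminf\delta\log M>\log(27/4)$, put $L_*=\frac{\kappa}{d\delta}\log\frac1\delta$. Then
\[
\min J=(1-\delta)\log M+\log\tfrac{27}4+\delta\big(d\log L_*+d-\log2+o(1)\big).
\]
All minimizers have $L\sim L_*$ and satisfy the conclusions of Theorem \ref{thm:foam} and Corollary \ref{cor:hex}.
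\end{enumerate}
\end{theorem}

The condition on $p_{\max}$ holds for a fine enough discretization of a continuous variable. It does not cover the nearest-neighbor cycle of \cite{Vas}, which we treat separately.

\begin{theorem}\label{thm:cycle}
Let $d=1$, $\xi=\pm1$ and $0\le b\le1/2$. Suppose $M$ is prime, $\delta\downarrow0$ and $\liminf\delta\log M>\log(27/4)$. For large $M$, no minimizer of $J$ is symmetric. In particular no regular polygon is optimal, and there are at least $M$ different optimal distance matrices.
\end{theorem}

Both theorems are proved in Appendix \ref{app:pen}.

\section{Discussion}

At coarse resolution, the symmetric ansatz misses the optimal packing by a cost that does not vanish. The transition statistics still shape the representation, but they do so through the surface tension $\tau$. In three dimensions with nearly isotropic steps, Theorem \ref{thm:foam} reduces the packing problem to the classical Kelvin problem, which it does not solve.

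Our results are asymptotic, and Theorems \ref{thm:pen}(b) and \ref{thm:cycle} require $M$ to be exponentially large in $1/\delta$. We have not described the minimizers of $J$ for $\alpha$ far from $2$. For the nearest-neighbor cycle we obtain arcs under a budget, but only symmetry breaking under the penalty. The hexagons are regions of the environment that share a population state, and we make no claim about periodic firing of single neurons. It would be interesting to know what survives when $D$ is much smaller than $M$.

\appendix

\section{Details of the lower bound}\label{app:lower}

Constants $C,c>0$ may change from line to line. In this appendix they depend only on $b$, except that $C_p$ also depends on $p$. Fix an admissible packing with $N\ge2$, let $T=e^{R/10}$, and take a parameter $1\le\lambda\le R/20$. Put
\[
\hat Z_a=\max(1,Z_a),\quad \omega_x=\frac{2W_x}{3N},\quad t_{xa}=3Mp_e(a|x)=\frac{e^RA_{xa}}{\omega_x},\quad t'_{xa}=3Mp_d(x|a)=\frac{t_{xa}}{u_a}.
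\]
Since $\frac12\avv{|r_x-r_a|^2}\le\av{|r|^2}$, the slack $s=R+\avv{\log A}$ is nonnegative.

\medskip\noindent\textbf{Near and far.} Call $x$ \emph{giant} if $W_x>M/T^5$, that is, if $\omega_x>e^{R/2}/3$. Call $x$ and $a$ \emph{near}, written $x\approx a$, in any of three cases:
\begin{itemize}
\item $x=a$;
\item one of $p_e,q,p_d$ between them, in either direction, exceeds $T/M$;
\item one of them is giant or is one step of the walk from a giant state.
\end{itemize}
Other pairs are \emph{far}. If $f_0$ is the fraction of giant states, the fraction of near pairs is $f\le7/T+C_pf_0$. Define
\[
m_x=\frac1T+\sum_{a\approx x}\frac{A_{xa}}{\hat Z_a},\qquad m'_y=\frac1T+\sum_{a\approx y}p_d(y|a),
\]
and the measures $\mu_x(a)=\mathbf 1_{a\approx x}A_{xa}/(\hat Z_am_x)$ and $\mu'_y(a)=\mathbf 1_{a\approx y}p_d(y|a)/m'_y$, each of mass at most $1$.

A path $x,a,a',y$ is \emph{near} if its three consecutive pairs are near or if $x$ is giant. For a transition $(x,y)$, both cases give $x\approx a$ and $a'\approx y$. Split $p_{int}=p_{near}+p_{far}$ accordingly. Then
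\begin{equation}\label{eq:rho}
\rho^0_{xy}:=\frac{W_x\,p_{near}(y|x)}{m_xm'_y}\le\sum_{a,a'}\mu_x(a)\,\hat Z_aq(a'|a)\,\mu'_y(a')\le1 .
\end{equation}
Indeed $\hat Z_aq(a'|a)$ is always at most $1$, and it is at most $K_{aa'}$ when $Z_a\ge1$. Put $\rho=\min(1,\rho^0+1/T)$.

Let $\psi(t)=t-1-\log t$ and $\chi(t)=\psi(\min(t,1/t))$. Then $0\le\chi\le\psi$ and $|\log t|-1\le\chi(t)\le|\log t|$. The \emph{total defect} is the following sum of nonnegative terms:
\[
\cG=e^{-\lambda}+s+\E\log\frac1\rho+\av{\psi(\tfrac32m)+\psi(\tfrac32m')+\tfrac12\psi(u)}+\tfrac12\avv{\chi(t)+\chi(t')}.
\]

\begin{lemma}\label{lem:gap}
We have $\av{\chi(\omega)}\le C\cG$ and
\[
\cE\ge\Big(1-\frac C{\log N}-\frac{C_p\lambda}R\Big)\cG-\frac CN-Ce^{-\lambda}.
\]
\end{lemma}

\begin{proof}
From the definitions and $\av u=1$,
\begin{equation}\label{eq:logs}
\avv{\log t}=s-\av{\log\omega},\qquad \avv{\log t'}=s-\av{\log\omega}+\av{\psi(u)}.
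\end{equation}
Hence $\log\omega_x=\frac1M\sum_a(\log t_{ax}-\log t_{xa})+s-\avv{\log t}$. The function $v\mapsto\chi(e^v)$ is even, convex and comparable to $\min(v^2,|v|)$, so Jensen's inequality gives the first claim.

A path that is not near has a stage of probability at most $T/M$. Summing over the other two stages, and using that $x$ and $y$ are each uniform, gives $\E p_{far}\le3T/M$. Also $p_{far}=0$ for giant $x$, and $m,m',\rho\ge1/T$. Thus
\[
p_{int}(y|x)\le\frac{m_xm'_y\rho_{xy}}{W_x}\big(1+MT^{-2}p_{far}(y|x)\big),
\]
and so
\begin{equation}\label{eq:first}
\cE\ge\E\log(1/\rho)+\av{\log\omega-\log\tfrac32m-\log\tfrac32m'}-3/T .
\end{equation}
Exchanging sums and using $W_a/\hat Z_a\le1+B/\hat Z_a$,
\[
\av m\le1-\tfrac13\avv{t\mathbf 1_{far}}+1/T+B\av{1/\hat Z},\qquad \av{m'}=1-\tfrac13\avv{t'\mathbf 1_{far}}+1/T .
\]
Since $-\log v=\psi(v)+1-v$, it follows that
\[
-\av{\log\tfrac32m}\ge\av{\psi(\tfrac32m)}+\tfrac12\avv{t\mathbf 1_{far}-1}-C/T-C\av{1/\hat Z},
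\]
and likewise for $m'$ and $t'$. For every pair,
\[
t\mathbf 1_{far}-1\ge\log t+\chi(t)-\mathbf 1_{near}(1+2\log_+t).
\]
The last term averages to at most $3\lambda f+6e^{-\lambda}$, because $\log_+t\le\lambda+e^{-\lambda}t$ and $\avv t=3$. The same holds for $t'$. Substituting in \eqref{eq:first}, the terms $\av{\log\omega}$ cancel by \eqref{eq:logs}. As $\lambda/T\le e^{-\lambda}$, we obtain
\[
\cE\ge\cG-Ce^{-\lambda}-C_p\lambda f_0-C\av{1/\hat Z}.
\]
The first claim gives $f_0\le C\cG/R$. Finally, $1/\hat Z\le(B+1)/W$ and $1/W\le2/N+C\chi(\omega)/\log N$. To see the last bound, treat the case $\omega\ge1/3$ first, and otherwise separate $W\ge\sqrt N$ from $1\le W<\sqrt N$.
\end{proof}

\section{Details of category formation}\label{app:cat}

Given disjoint categories, define the \emph{leak} of a state $x\in V$ by
\[
\ell(x)=\sum_{a\notin V,\ a\approx x}K_{xa}\Big(\frac1N+\frac1{\hat Z_a}+\frac1{Nu_a}\Big).
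\]

\begin{lemma}\label{lem:cells}
For $0<\eta\le1/2$ there is $C=C(b,\eta)$ such that, if $N,R\ge C$, there are disjoint categories with these properties.
\begin{enumerate}
\item[(i)] Each has between $(1-\eta)N$ and $(1+\eta)N$ states, whose vectors are within $\eta$ of each other and which satisfy $\omega,u\in[\frac12,2]$.
\item[(ii)] $\sum_V\sum_{x\in V}\ell(x)\le C\cG M$.
\item[(iii)] A transition fails to begin and end in the same category with probability at most $C\cG$.
\end{enumerate}
Any translation that preserves the distances of the packing permutes the categories.
\end{lemma}

\begin{proof}
Take $\epsilon$ small in terms of $\eta$. Constants in $O(\cdot)$ are absolute. Call $x$ \emph{regular} if $\omega_x,u_x,\frac32m_x,\frac32m'_x$ are all within $\epsilon$ of $1$. The set $U$ of other states has size at most $C\cG M$. Put
\[
\gamma_x=\mu_x(U)+\E_\xi(1-\rho^0_{x,x+\xi}).
\]
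We have $\sum_xm_x\mu_x(U)\le(B+1)|U|$ and $1-\rho^0\le\log(1/\rho)+1/T$. So the sum of $\gamma_x$ over regular states is at most $C\cG M$. Call $x$ a \emph{core} state if it is regular and $\gamma_x\le\epsilon^2$. All but $C\cG M$ states are core.

In the rest of this proof, distances are between vectors. For near regular states, $\mu_x(a)=(1+O(\epsilon))A_{xa}/N$. Regular states within distance $3$ are near once $R$ is large. Since each $\mu_x$ has mass at most $1$, a set of regular states of diameter $O(\sqrt\epsilon)$ has at most $(1+O(\epsilon))N$ elements.

Let $x$ be core. By \eqref{eq:rho} there is a state $z$ with $\sum_{a\notin U}\mu_x(a)K_{az}\ge1-\gamma_x$. The set $S_x$ of regular states within $\sqrt\epsilon$ of $z$ therefore satisfies
\begin{equation}\label{eq:ball}
\mu_x(S_x)\ge1-3\gamma_x/\epsilon\ge1-3\epsilon .
\end{equation}
So $\sum_{a\in S_x}K_{xa}\ge(1-O(\epsilon))N$. With the size bound, this shows that $|S_x|=(1+O(\epsilon))N$ and that $S_x$ lies within $O(\sqrt\epsilon)$ of $x$.

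If core states $x,x'$ are within distance $2$, then $\mu_x(S_{x'})\ge e^{-5}>3\epsilon$. Thus $S_x$ meets $S_{x'}$, and $x,x'$ are in fact within $O(\sqrt\epsilon)$. Being within distance $2$ is therefore an equivalence relation on core states. Take its classes as provisional categories.

By \eqref{eq:ball}, core states of other classes contribute at most $C\gamma_x$ to $\ell(x)$. For core $x$ we have $K_{xa}/N\le3p_e(a|x)$, so a non-core state $a$ contributes at most $3u_a+4\le6\psi(u_a)+10$ to the sum of all leaks. This proves (ii).

For $x\in V$, both $\mu_x$ and $\mu'_x$ give mass at most $2\ell(x)$ to the complement of $V$. By \eqref{eq:ball}, every member of a class with fewer than $(1-\eta)N$ states has leak at least $\epsilon$. Discarding these classes removes at most $C\cG M$ states and gives (i).

If a transition $(x,y)$ joins different categories, \eqref{eq:rho} gives $\rho^0_{xy}\le2\ell(x)+2\ell(y)+e^{-2}$. Markov's inequality now gives (iii). The core and its classes were defined without choices, which proves the last statement.
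\end{proof}

Now let $\Lambda\to\infty$ with $\Lambda=o(R)$. Call a category \emph{tight} if its mean leak is at most $e^{-\Lambda-3\sqrt\Lambda}$. By (ii), the other categories contain at most $C\cG e^{\Lambda+3\sqrt\Lambda}M$ states. Write $\beta_V(x)=\min_{a\in V}|r_x-r_a|^2$.

\begin{lemma}\label{lem:tight}
For large $M$, vectors of different tight categories are at least $\sqrt{2\Lambda}$ apart. If $V$ is tight and $\beta_V(x)\le\Lambda$, then
\[
\frac1N\sum_{a\notin V}K_{xa}^2\Big(1+\frac1{u_a}\Big)\le2e^{\beta_V(x)-\Lambda}.
\]
\end{lemma}

\begin{proof}
Choose $v\in V$ with $\ell(v)\le e^{-\Lambda-3\sqrt\Lambda}$. A state $a$ far from $v$ has $K_{va}\le TW_v/M\le T^{-8}$. Any other category has at least $N/2$ states, so it contains a state with $K_{va}\le2e^{-\Lambda-3\sqrt\Lambda}$. That state has $|r_v-r_a|\ge\sqrt{2\Lambda}+1$, which proves the first claim.

For all $a$ we have $|r_x-r_a|^2\ge\frac12|r_v-r_a|^2-|r_x-r_v|^2$. Hence $K_{xa}^2\le K_{va}e^{\beta_V(x)+3\sqrt\Lambda}$, and the states near $v$ contribute at most $e^{\beta_V(x)-\Lambda}$. If $a$ is far from $v$, then $|r_x-r_v|=o(|r_v-r_a|)$, so $K_{xa}^2\le K_{va}^{3/2}\le T^{-4}K_{va}$. Moreover
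\[
K_{va}(1+1/u_a)/N\le3p_e(a|v)+3p_d(v|a)\le6T/M.
\]
These states contribute at most $6T^{-3}\le e^{-\Lambda}$.
\end{proof}

\section{Details of the construction}\label{app:upper}

We color transitions rather than states, as in the link partitions of \cite{EL}. Given a coloring of the edges $\{x,x+\xi\}$, let $\pi_x(i)$ be the probability that a step from $x$ has color $i$. From here through Appendix \ref{app:foam}, constants may depend on $p$.

\begin{lemma}\label{lem:upper}
Fix a foam of area density $\kappa'$. If $\Lambda\to\infty$, $\Lambda\le\log L$ and $\Lambda=o(R)$, there are admissible packings with $\cE\le(\kappa'+o(1))\Lambda/L+O(e^{-\Lambda})$.
\end{lemma}

\begin{proof}
Put $\zeta=e^{-\Lambda}$. The quantities $1/L$, $L/n$ and $(RL)^d/M$ are all $O(\zeta)$. Tile the torus by copies of the foam, scaled by $L'=L(1+O(\zeta))$ and translated at random. Color each edge by the cell that contains its midpoint. Then $\Gamma:=\av{1-|\pi_x|^2}$ is the probability that $x+\xi/2$ and $x+\xi'/2$ lie in different cells. A translate satisfies $|F\triangle(F+v)|\le\int_{\partial F}|v\cdot\nu|$, so the mean of $\Gamma$ is at most $\kappa'/L'$. Fix a translation with $\Gamma\le\kappa'/L'$.

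Call $x$ \emph{pure} if $\pi_x$ is a basis vector $e_F$, and \emph{mixed} otherwise. Each cell has $N(1+O(\zeta))$ pure states and borders $O(N/L)$ mixed states. For each cell $F$, let $\phi_F\in\mathbb R^{\mathcal X}$ be the unit vector proportional to the indicator of a lattice cube of side $\lceil RL\rceil$ with a corner in $F$. Choose $F(x)$ with $\pi_x(F(x))>0$, and set
\[
r_x=\sqrt\Lambda\,\pi_x\ \oplus\ w_x\phi_{F(x)},\qquad w_x=\sqrt{R-\Lambda|\pi_x|^2}.
\]
These vectors span at most $M$ dimensions, have $|r_x|^2=R$, and satisfy
\begin{equation}\label{eq:dist}
\tfrac12|r_x-r_a|^2=\tfrac\Lambda2|\pi_x-\pi_a|^2+\tfrac12(w_x-w_a)^2+w_xw_a(1-\phi_{F(x)}\cdot\phi_{F(a)}).
\end{equation}
If $|x-a|_\infty>2RL$ then $K_{xa}=e^{-R}$. Otherwise $K_{xa}\le Ce^{-\Lambda|\pi_x-\pi_a|^2/2-c|x-a|/L}$. Hence $W_x\asymp N$ for all $x$.

For pure $x$, the pure states of its cell contribute $N(1+O(\zeta))$ to $W_x$. Pure states beyond distance $2RL$ contribute $\frac N2(1+O(\zeta))$, and all others contribute $O(\zeta N)$. So $\omega_x=1+O(\zeta)$, and consequently $u_x=\sum_aA_{xa}/W_a=1+O(\zeta)$.

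For a transition of color $F$, keep only the paths through distinct pure states $a,a'$ of $F$. If both ends are pure, this gives $p_{int}\ge\frac8{27N}(1-O(\zeta))$. The remaining transitions have total probability $O(1/L)$. For them the last two terms of \eqref{eq:dist} are $o(\Lambda)$, so
\[
-\log p_{int}\le\log\frac{27N}8+\frac\Lambda2\big(|\pi_x-e_F|^2+|\pi_y-e_F|^2\big)+o(\Lambda).
\]
Since $\sum_F\pi_x(F)|\pi_x-e_F|^2=1-|\pi_x|^2$, averaging gives $\cE\le\Lambda\Gamma+o(\Lambda/L)+O(\zeta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cat}]
Lemma \ref{lem:upper} with $\Lambda=\min(\log L,\sqrt R)$ gives packings with $\cE\le o(1)$. Lemma \ref{lem:gap} with $\lambda=\sqrt R$ gives $\cE\ge\cG/2-o(1)$ for all admissible packings. If $\cE\to0$, then $\cG\to0$. Apply Lemmas \ref{lem:cells} and \ref{lem:tight} with $\eta\to0$ and $\Lambda\to\infty$ slowly enough, and keep the tight categories.

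For a symmetric packing, take $\eta=1/2$. Whether $x$ and $x+\xi$ share a category does not depend on $x$. If $C\cG<p_{\min}$, they always do. Then $\mathcal X$ is a single category, contradicting $N=o(M)$. So $\cG\ge c$.
\end{proof}

\section{Details of the surface tension calculation}\label{app:tension}

Take minimizers under the hypotheses of Theorem \ref{thm:foam}, so that $\log N=o(R)$. Lemma \ref{lem:upper} with $\Lambda=\log L$, and Lemma \ref{lem:gap} with $\lambda=\log N$, give
\begin{equation}\label{eq:sandwich}
\cG-o\Big(\frac{\log L}L\Big)\le\cE\le(\kappa+o(1))\frac{\log L}L .
\end{equation}
From now on set $\Lambda=\log L-4\sqrt{\log L}$, so that $\cG e^{\Lambda+3\sqrt\Lambda}\to0$. Use Lemma \ref{lem:cells} with $\eta\to0$ slowly, and keep only the tight categories. They satisfy the definition of a categorical sequence. The constants below do not depend on $\eta$.

\medskip\noindent\textbf{A coloring.} The colors are the categories and one extra color $*$. Call $x$ \emph{exceptional} if it is giant or $Z_x<1$, and put $\beta_*(x)=0$ in that case. Otherwise let $V_x$ minimize $\beta_V(x)$, and put $\beta_*(x)=(\Lambda-\beta_{V_x}(x))_+$. An edge with an exceptional end gets the color $*$. Any other edge $\{x,y\}$ gets a color $i$ that minimizes $\beta_i(x)+\beta_i(y)$. In both cases let $g_{xy}=\frac12(\beta_i(x)+\beta_i(y))\le\Lambda$, where $i$ is the color. An edge inside $V$ has color $V$. Put
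\[
\Gamma_x=\sum_V\pi_x(V)(1-\pi_x(V)),\qquad\Gamma=\av{\Gamma_x}.
\]
Each $\Gamma_x$ is either $0$ or at least $p_{\min}/2$.

\begin{lemma}\label{lem:tension}
$\cG\ge(1-o(1))\Lambda\Gamma$.
\end{lemma}

\begin{proof}
\emph{Step 1: the cost of a state.} Let $e_x=|\log\omega_x|+|\log m_x|+|\log m'_x|$. If $z$ lies in a category, then $t_{zx}/t_{xz}\asymp\omega_x$ and $t'_{zx}/t'_{xz}\asymp\omega_x/u_x$. Therefore
\[
\tfrac12\big[\chi(t_{xz})+\chi(t_{zx})+\chi(t'_{xz})+\chi(t'_{zx})+\psi(u_x)\big]\ge(|\log\omega_x|-C)_+ .
\]
The right side vanishes when $x$ lies in a category. Sum over $x$ outside the categories and over the $(1-o(1))M$ states $z$ inside them. No ordered pair is used twice, so
\begin{equation}\label{eq:state}
\E\log(1/\rho)+\av{(e-C)_+}\le(1+o(1))\cG .
\end{equation}
We share $e_x$ between outgoing and incoming transitions. For exceptional $x$, take $e_x^{out}=e_x^{in}=e_x/2$, which is at least $\Lambda/2-C$. For other $x$, take
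\[
e_x^{out}=\tfrac12\log_+\omega_x+\log_+(1/m_x),\qquad e_x^{in}=\log_+(1/\omega_x)+\log_+(1/m'_x).
\]
In both cases $e^{out}_x+e^{in}_x\le e_x$.

\emph{Step 2: the cost of a transition.} We claim that
\begin{equation}\label{eq:edge}
\log(1/\rho_{xy})+e_x^{out}+e_y^{in}\ge g_{xy}-C .
\end{equation}
If an end is exceptional, this holds because $g_{xy}\le\Lambda/2$. Otherwise consider
\[
P:=\tfrac32\omega_ym_xm'_y\rho^0_{xy}=\frac1N\sum_{x\approx a\approx a'\approx y}\frac{A_{xa}\,q(a'|a)\,A_{a'y}}{u_{a'}} .
\]
For $V\in\{V_x,V_y\}$, the terms with $a,a'\in V$ contribute at most $Ce^{-(\beta_V(x)+\beta_V(y))/2}\le Ce^{-g_{xy}}$. For the remaining terms, use $q(a'|a)\le(W_a/Z_a)u_{a'}p_d(a|a')$ and Cauchy--Schwarz. They contribute at most $\sqrt{II'}$, where, summing over those same terms,
\[
I=\frac1N\sum A_{xa}^2\frac{W_a}{Z_a}\,q(a'|a),\qquad I'=\frac1N\sum\frac{A_{a'y}^2}{u_{a'}}\,p_d(a|a').
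\]
Since $A_{xa}\le\min(1,Z_a)$ for $a\ne x$, and $Z_x\ge1$, we have
\[
A_{xa}^2W_a/Z_a\le B^2\big(K_{xa}^2+A_{xa}/\hat Z_a\big).
\]
Thus $I\le C(\omega_x+m_x/N)$. Directly, $I'\le C\omega_ym'_y$.

If $\beta_*(x)>0$ we can do better. By Lemma \ref{lem:tight}, the terms of $I$ with $a\notin V_x$ total at most $C(e^{-\beta_*(x)}+m_x/N)$. The others have $a\in V_x$ and $a'\notin V_x$, and total at most $\frac CN\sum_{a\in V_x}\ell(a)\le Ce^{-\Lambda}$.

Similarly, if $\beta_*(y)>0$, the terms of $I'$ with $a'\notin V_y$ total at most $Ce^{-\beta_*(y)}$. The others have $a'\in V_y$, $a\notin V_y$ and $p_d(a|a')\le2K_{aa'}/\hat Z_a$, so they total at most $Ce^{-\Lambda}$.

Write $v^+=\max(1,v)$ and note that $1/N\le e^{-\Lambda}$. In every case
\[
I\le Ce^{-\beta_*(x)}\omega_x^+m_x^+,\qquad I'\le Ce^{-\beta_*(y)}\omega_y^+(m'_y)^+ .
\]
The resulting bound on $P$ gives $\rho^0_{xy}\le C\exp(-g_{xy}+e_x^{out}+e_y^{in})$. Since $1/T\le e^{-g_{xy}}$, this proves \eqref{eq:edge}.

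\emph{Step 3: the geometry at one state.} We claim that
\begin{equation}\label{eq:vertex}
\sum_i\pi_x(i)\beta_i(x)\ge\Lambda\Gamma_x .
\end{equation}
Both sides vanish for exceptional $x$. Otherwise put $\theta=\sum_V\pi_x(V)$ and $Y=\sum_V\pi_x(V)\beta_V(x)$, and let $z_V$ be a vector of $V$ closest to $r_x$. By the variance identity and Lemma \ref{lem:tight},
\[
\theta Y\ge\frac12\sum_{V,V'}\pi_x(V)\pi_x(V')|z_V-z_{V'}|^2\ge\Lambda\Big(\theta^2-\sum_V\pi_x(V)^2\Big).
\]
Also $\beta_*(x)\ge\Lambda-\beta_V(x)$ for each $V$, so $\beta_*(x)\ge\theta\Lambda-Y$. The left side of \eqref{eq:vertex} is therefore
\[
Y+(1-\theta)\beta_*(x)\ge\theta Y+\theta(1-\theta)\Lambda\ge\Lambda\Gamma_x .
\]

\emph{Step 4: summation.} Equations \eqref{eq:state} and \eqref{eq:edge} give $\E(g_{xy}-C)_+\le(1+o(1))\cG$. For an edge of color $i$,
\[
(g_{xy}-C)_+\ge\tfrac12(\beta_i(x)-2C)_++\tfrac12(\beta_i(y)-2C)_+ .
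\]
By the symmetry of $p$, convexity and \eqref{eq:vertex}, the average is at least $\av{(\Lambda\Gamma_x-2C)_+}$. This equals $(1-o(1))\Lambda\Gamma$, because nonzero values of $\Gamma_x$ are bounded below.
\end{proof}

\section{Details of the passage to foams}\label{app:foam}

\begin{proof}[Proof of Theorem \ref{thm:foam}]
By \eqref{eq:sandwich} and Lemma \ref{lem:tension}, $L\Gamma\le\kappa+o(1)$. Let $\hat V=\{x:\pi_x(V)=1\}$. These sets are disjoint, and a state of $V\setminus\hat V$ has a neighbor outside $V$. Hence $\sum_V|V\triangle\hat V|=o(M)$. Rescale space by $1/L$, so that the total volume is $v=M/N\to\infty$. For an open cube $\Omega$, put $\Gamma(\Omega)=L^{1-d}\sum_{x\in L\Omega}\Gamma_x$.

\emph{A local statement.} Fix a side length, a bound $\Gamma_0$ and $\epsilon>0$. We claim that there is $\epsilon'>0$ such that the following holds for large $L$. Suppose a cube $\Omega$ of that side has $\Gamma(\Omega)\le\Gamma_0$, and the sets $\hat V$ cover all but $\epsilon'$ of it. Then $\Omega$ has a polyhedral partition $\{F_V\}$ with
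\[
\sum_V|F_V\triangle(\hat V\cap\Omega)|\le\epsilon,\qquad \frac12\sum_V\Per(F_V;\Omega)\le\Gamma(\Omega)+\epsilon .
\]

Suppose not, and take counterexamples with $\epsilon'\to0$ and $L\to\infty$, translated to a fixed cube. A step that leaves $\hat V$ ends at a state with $\Gamma_x>0$. The steps generate $\Z^d$, so the sets $\hat V$ have bounded total perimeter in $\Omega$. Partitions of a cube with bounded total perimeter, ordered by volume, have a subsequence converging in $L^1$ to a partition \cite[Theorem 4.19]{AFP}. Pass to such a subsequence.

Suppose $\hat V\to F$, and let $f_\xi(x)$ indicate that $\{x,x+\xi\}$ has color $V$. Every $f_\xi$ converges to $\mathbf 1_F$, since it differs from $\mathbf 1_{\hat V}$ only where $\Gamma_x>0$. From $f_\xi(x)=f_{-\xi}(x+\xi)$ we get
\[
|f_\xi(x)-f_\xi(x+\xi+\xi')|\le|f_{-\xi}-f_{\xi'}|(x+\xi)+|f_{-\xi'}-f_\xi|(x+\xi+\xi').
\]
At any state, $\E|f_{-\xi}-f_{\xi'}|=2\pi(V)(1-\pi(V))$. The rescaled difference quotients on the left converge, as distributions, to the derivative of $\mathbf 1_F$ along $\xi+\xi'$. Lower semicontinuity of total variation gives
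\[
2\Per(F;\Omega)=\E\,|D_{\xi+\xi'}\mathbf 1_F|(\Omega)\le4\liminf L^{1-d}\sum_{x\in L\Omega}\pi_x(V)(1-\pi_x(V)).
\]
Sum over the limit sets by Fatou's lemma, and merge a tail of small total volume into one of them. A finite partition of a cube can be approximated by polyhedral partitions, both in $L^1$ and in any continuous interface energy \cite{BCG}. This contradicts the choice of the counterexamples.

\emph{Assembly.} Cover all but $o(v)$ of the domain by disjoint cubes of a large fixed side $h$. The fraction of them to which the claim does not apply is $O(h^d/\Gamma_0)+o(1)$. Put these cubes and the margin into $F_0$, and glue the partitions of the others. The cube faces add area $O(v/h)$. Taking $\epsilon$ small, $h$ large and $\Gamma_0$ larger still, a diagonal argument gives
\begin{equation}\label{eq:glue}
|F_0|+\sum_V|F_V\triangle V|=o(v),\qquad \frac12\Big(\Per(F_0)+\sum_V\Per(F_V)\Big)\le(L\Gamma+o(1))v .
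\end{equation}

\emph{Equalizing volumes.} It remains to show that the left side of the last inequality is at least $(\kappa-o(1))v$. If $d=1$, this holds because $(1-o(1))v$ cells are nonempty and $\kappa=\tau(1)$.

If $d\ge2$, keep $k=\lfloor v/(1+\epsilon)\rfloor$ cells with volumes within $\epsilon$ of $1$, and pool the rest. The pool has volume $O(\epsilon v)$. Cutting it by a suitably translated grid of side $\sqrt\epsilon$ adds area $O(\sqrt\epsilon\,v)$. Deal out the pieces until each kept cell has volume $v/k$. This requires splitting at most $k$ pieces by hyperplanes, which adds $O(\epsilon^{(d-1)/2}v)$. After rescaling we have a foam, and letting $\epsilon\to0$ gives the bound.

Thus $L\Gamma\to\kappa$, and the theorem follows from \eqref{eq:sandwich}, Lemma \ref{lem:tension} and \eqref{eq:glue}.
\end{proof}

For the hexagons we use the inequality of Hales \cite[Theorem 4]{Hal}, in the form recorded in \cite[Theorem A]{CDM}. Put $\kappa_0=12^{1/4}$ and $a_0=2\pi/\sqrt3$. Take a closed Lipschitz curve of length $l$ and signed area $a$, divided into $j\ge2$ arcs. For each arc, truncate the signed area between it and its chord to $[-\frac12,\frac12]$, and let $\sigma$ be the sum. If $a\ge a_0/j^2$, then
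\[
\Delta:=l+0.0505(j-6)+\kappa_0\sigma-2\kappa_0\min(1,a)\ge0,
\]
with equality only for a regular hexagon of unit area. The next proof adapts Hales's edge deletion argument. For clusters without tiny components, \cite{CDM} proves quantitative stability.

\begin{proof}[Proof of Corollary \ref{cor:hex}]
For (a), a nonempty cell that is not an interval has at least twice the perimeter of an interval. So only $o(v)$ cells can fail to be intervals.

For (b), the honeycomb gives $\kappa\le\kappa_0\max\tau$. By the previous proof, it suffices to consider a planar foam with $k$ cells and Euclidean edge length at most $(\kappa_0+\epsilon)k$. We show that, as $\epsilon\to0$, all but a vanishing fraction of its cells approach regular hexagons in $L^1$.

An arc that encloses signed area $a'$ with its chord has length at least $\sqrt{2\pi|a'|}$. So its contribution to $\kappa_0\sigma$ is at most $0.6$ times its length in absolute value. Hence $\Delta\le1$ bounds both $l$ and $j$. By Arzel\`a--Ascoli and the equality case, curves with $\Delta\le o(1)$ and $a\ge(1-o(1))a_0/j^2$ approach unit regular hexagons. Since $a_0/j^2<1$, there is therefore $\epsilon_0>0$ such that $\Delta\ge\epsilon_0$ whenever $(1-\epsilon_0)a_0/j^2\le a\le a_0/j^2$.

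By an arbitrarily small perturbation, make all vertices of the foam have degree at most three. For the resulting plane graph, let
\[
\mathcal D=\text{length}-\kappa_0\sum_{\text{bounded faces }F}\min(1,|F|)\le2\epsilon k .
\]
Delete bridges whenever they appear, so that each bounded face has a simple outer boundary. Divide this boundary into arcs at its vertices of degree three, or at two arbitrary points if there are none.

If an outer boundary has $a<(1-\epsilon_0)a_0/j^2$, delete its longest arc, so that the face $F$ is absorbed by a neighbor. The arc has length at least $2\sqrt{\pi a}/j\ge\kappa_0|F|/\sqrt{1-\epsilon_0}$. So $\mathcal D$ falls by at least $c|F|$. Repeat until no such face remains.

In each component of the final graph, Euler's formula gives $\sum(j-6)\le0$ over its bounded faces. The contributions of inner edges to $\sigma$ cancel, and those of outer edges are paid for by their length. Therefore
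\[
2\mathcal D\ge\sum_F\big[\Delta_F+2\kappa_0\big(\min(1,a_F)-\min(1,|F|)\big)\big],
\]
and each bracket is nonnegative. In particular, the total absorbed area is $O(\epsilon k)$. Each final face consists of one original face, of area at most $1+o(1)$, and absorbed material. Apart from $O(\sqrt\epsilon\,k)$ faces, both the bracket and the absorbed area are at most $\sqrt\epsilon$. For these faces the original face is close to a unit regular hexagon, and so is the unit cell that contains it.
\end{proof}

\section{Details of the penalized problem}\label{app:pen}

For any packing, set $R=\av{|r|^2}$ and $J_0=(1-\delta)\log M+\log(27/4)$. Since $H\ge0$,
\begin{equation}\label{eq:J}
J-J_0=\cE+\delta\log(N/2)\ge(1-\delta)\cE-2\delta .
\end{equation}

\noindent\textbf{Bounded activity.} We have $W_xp_{int}(y|x)\le\big(\sum_aA_{xa}/\hat Z_a\big)\big(\sum_ap_d(y|a)\big)$. Jensen's inequality gives
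\[
H\ge\av{\log W}-\log(1+B\av{1/\hat Z}),\qquad \av{\log W}\ge\log M-R .
\]
If $R$ is bounded, the second inequality and $W\le M+B$ force $\av{1/\hat Z}\to0$. Then $J\ge\log M-o(1)$.

Now suppose $\liminf\delta\log M>\log(27/4)$. Then $L_*=M^{o(1)}$, and Theorem \ref{thm:foam} gives
\begin{equation}\label{eq:Jup}
\min J\le J_0+\delta(d\log L_*+d-\log2+o(1))\le\log M-c .
\end{equation}
Hence, for any $p$ and $b$, minimizers satisfy
\begin{equation}\label{eq:apriori}
R\to\infty,\qquad\limsup\cE\le0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:pen}]
We first show that \eqref{eq:apriori} forces $N\to\infty$ when $p_{\max}$ is small. In this argument, constants depend only on $b$. Suppose $N$ is bounded along a subsequence. Since $H\ge\log(1/p_{\max})$, eventually $N\ge1/(10p_{\max})$. So Lemma \ref{lem:cells} applies with $\eta=1/2$ and $\lambda=\sqrt R$, and Lemma \ref{lem:gap} gives
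\[
\cE\ge\cG/2-C/N-o(1).
\]

Order $\Z^d$ lexicographically, and let $Q$ be the right-continuous quantile function of $p$ on $[0,1)$. Let $k=\lceil8Np_{\max}\rceil$, and let $\theta$ be uniform on $[0,1-p_{\max})$. From an independent uniform state, take the steps $Q(\theta+ip_{\max}/k)$ for $0\le i<k$. Each step has law at most $2p$. Their sum is nondecreasing in $\theta$. Increasing $\theta$ by $p_{\max}/k$ changes the sum by $Q(\theta+p_{\max})-Q(\theta)\ne0$. So, for large $n$, each endpoint has probability at most $2p_{\max}/k$.

The path therefore ends in its starting category with probability at most $1/2$. By Lemma \ref{lem:cells}(iii), it does so with probability at least $1-2kC\cG$. Thus $\cG\ge c/(Np_{\max})$. If $p_{\max}$ is small enough, $\cE\ge1/N-o(1)$, which contradicts \eqref{eq:apriori}.

With Theorem \ref{thm:cat}, this shows that $\cE\ge-o(1)$ whenever $R\to\infty$. Part (a) follows from \eqref{eq:J}, the bounded activity case and the collapsed packing.

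In part (b), equations \eqref{eq:J} and \eqref{eq:Jup} give $\delta\log N\to0$, so $N=M^{o(1)}$. Theorem \ref{thm:foam} now applies to the minimizers and yields
\[
(\kappa+o(1))\frac{\log L}L+d\delta\log L\le d\delta(\log L_*+1+o(1)).
\]
This first gives $\log L\sim\log(1/\delta)$, and then $(1+o(1))L_*/L+\log(L/L_*)\le1+o(1)$. Hence $L\sim L_*$, and the first inequality in \eqref{eq:Jup} is an asymptotic equality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cycle}]
Suppose there are symmetric minimizers along a subsequence. They satisfy \eqref{eq:apriori} and $R=O(\log M)$. By symmetry, $W$ and $Z$ are constant, $u\equiv1$, and $p_{int}=A*K^0*A/(W^2Z)$, where $K^0$ is $K$ with its diagonal removed.

List the values $K_{0x}$ for $x\ne0$ as $K_1\ge K_2\ge\cdots$. By the Cauchy--Davenport theorem, a set of $j+1$ residues has at least $2j+1$ pairwise sums when $2j<M$. With the triangle inequality, this gives $K_{2j}\ge K_j^4$. Put
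\[
h=\lceil M/R^2\rceil,\qquad k=\sum_{j\le2h}K_j,\qquad v=Z-k .
\]
Then $\sum_{j\le h}K_j^4\le k/2$, so H\"older's inequality gives $\sum_{j\le h}K_j^2\le2^{-1/3}k$. Jensen's inequality gives $v\ge(1-o(1))Me^{-R}=(1-o(1))N/2$. Using $A*A\le\sum_xA_{0x}^2$, and $K_j\le Z/h$ for $j>h$,
\[
p_{int}\le\frac{k(B^2+2^{-1/3}k)}{(B+k+v)^2(k+v)}+\frac2h .
\]
By the inequality of arithmetic and geometric means,
\[
(B+k+v)^2(k+v)\ge\tfrac{27}4\,v\,(B+k)^{4/3}k^{2/3}\ge\tfrac{27}4\,vk\cdot\tfrac{2^{4/3}}3(2B+k).
\]
Now $2^{4/3}/3>0.839$, $2^{-1/3}<0.794$ and $B<1.649$. The first term in the bound on $p_{int}$ is therefore at most $0.99\cdot4/(27v)$. The second is $o(1/N)$. So $\liminf\cE\ge-\log0.99>0$, contradicting \eqref{eq:apriori}.

Every nontrivial rotation generates $\Z/M\Z$, so the $M$ rotations of a minimizer have different distance matrices.
\end{proof}

\end{document}
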